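# A Sharp Accuracy Threshold for Even-Order Multi-Linear Systems with $\mathcal M$-Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Wei showed that an even-order absolutely $\mathcal M$-equation has a real solution for every real right-hand side. We determine how accurately such a solution can be located. Fix an even $m\ge4$ and a rational $\delta\in(0,1)$. Consider $(\mathcal I-\mathcal B)\mathbf x^{m-1}=\mathbf b$, where $\mathcal B$ has absolute row sums at most $\delta$ and $\|\mathbf b\|_\infty\le1-\delta$. An interval version of their fixed-point iteration attains every fixed max-norm error above $\delta^{1/(m-2)}$ in a constant number of steps. For right-hand sides of mixed signs, attaining any fixed smaller error is $\mathrm{FIXP}_a$-complete for $\mathcal M$-tensors, PPAD-hard for $\mathcal M$-tensors of a certain constant bandwidth, and CLS-hard for symmetric $\mathcal M$-tensors.

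## 1. $\mathcal M$-Tensors and Multi-Linear Equations

Throughout, $m\ge4$ is even and $p=m-1$. For a real tensor $\mathcal B$ of order $m$, write
$$(\mathcal B\mathbf x^p)_i=\sum_{i_2,\dots,i_m}b_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad \|\mathcal B\|=\max_i\sum_{i_2,\dots,i_m}|b_{ii_2\dots i_m}|.$$
Vectors carry the maximum norm, and $\mathbf x^{[p]}$ is the componentwise power. For a polynomial $g$, the sum of the absolute values of its coefficients is $\|g\|_1$.

**Definition ($\mathcal M$-tensors).** A tensor $s\mathcal I-\mathcal B$ is an *absolutely $\mathcal M$-tensor* if $s$ exceeds the spectral radius $\rho(|\mathcal B|)$. It is a *nonsingular $\mathcal M$-tensor* if also $\mathcal B\ge0$. A tensor is *$d$-banded* if any two indices of a nonzero entry differ by at most $d$.

**Definition ($\delta$-equation).** For $0<\delta<1$, a *$\delta$-equation* is a system
$$\mathbf x^{[p]}-\mathcal B\mathbf x^p=\mathbf b,\qquad \|\mathcal B\|\le\delta,\quad\|\mathbf b\|\le1-\delta. \tag{1}$$

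Its tensor is an absolutely $\mathcal M$-tensor, since $\rho(|\mathcal B|)\le\|\mathcal B\|$. Conversely, every equation with an absolutely $\mathcal M$-tensor can be scaled to this form for any $\delta\in(\rho(|\mathcal B|)/s,1)$. Indeed, semi-positivity [2] gives $\mathbf d>\mathbf 0$ with $|\mathcal B|\mathbf d^p<s\delta\,\mathbf d^{[p]}$. Scale the unknowns by a large multiple of $\mathbf d$ and normalize the rows.

A real solution of (1) satisfies $\|\mathbf x\|^p\le\delta\|\mathbf x\|^p+1-\delta$, so
$$\|\mathbf x\|\le1. \tag{2}$$

Ding and Wei [1] obtained a real solution by applying Brouwer's theorem to
$$F(\mathbf x)=(\mathcal B\mathbf x^p+\mathbf b)^{[1/p]}.$$
Their convergent algorithms concern $\mathcal M$-tensors with positive $\mathbf b$. They also treated two structured classes, with a decay estimate for banded tensors and a Newton method for symmetric ones. Later work computes nonnegative solutions [3, 4], and extends real solvability to more tensors, with a Levenberg–Marquardt method [5]. These results give no polynomial-time guarantee for locating a real solution with arbitrary $\mathbf b$. The NP-hardness results in [6] do not cover this problem, which always has a solution.

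**Definition (Locate$(\varepsilon)$).** Given a $\delta$-equation with rational data, find a rational vector within distance $\varepsilon$ of some real solution.

We use the standard classes $\mathrm{CLS}\subseteq\mathrm{PPAD}\subseteq\mathrm{FIXP}_a$. A hard problem for each is stated in Section 3.

**Theorem 1.** *Fix an even $m\ge4$ and rationals $\delta\in(0,1)$ and $\varepsilon>0$. Put*
$$r=\delta^{1/(m-2)}.$$

*(a) If $\varepsilon>r$, a vector within $\varepsilon$ of every real solution of (1) can be computed in polynomial time. The number of iterations depends only on $m,\delta,\varepsilon$.*

*(b) If $\varepsilon<r$, then Locate$(\varepsilon)$ is $\mathrm{FIXP}_a$-complete, even for $\mathcal B\ge0$ and $\mathbf b=(1-\delta)(\mathbf e_1-\mathbf e_2)$.*

*(c) If $\varepsilon<r$, then Locate$(\varepsilon)$ is PPAD-hard for $d$-banded $\mathcal B\ge0$, where $d$ is an absolute constant.*

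*(d) If $\varepsilon<r$, then Locate$(\varepsilon)$ is CLS-hard for symmetric $\mathcal B\ge0$.*

Sharp approximation thresholds are known for some other fixed-point problems [7, 8]. Part (d) needs a mechanism different from the circuit gates used in such reductions. In a symmetric system, a variable that reads another variable also acts back on it.

[1] W. Ding and Y. Wei. Solving multi-linear systems with $\mathcal M$-tensors. J. Sci. Comput., 68:689–715, 2016.

[2] W. Ding, L. Qi, and Y. Wei. $\mathcal M$-tensors and nonsingular $\mathcal M$-tensors. Linear Algebra Appl., 439:3264–3278, 2013.

[3] D.-H. Li, H.-B. Guan, and X.-Z. Wang. Finding a nonnegative solution to an M-tensor equation. arXiv:1811.11343.

[4] C.-H. Guo. Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector. arXiv:2210.15171.

[5] W. Yan, C. Ling, L. Ling, and H. He. Generalized tensor equations with leading structured tensors. arXiv:1810.05870.

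[6] C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. J. ACM, 60(6), 2013.

[7] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. arXiv:2209.15149.

[8] M. Čertík. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855.

## 2. An Interval Fixed-Point Iteration

We evaluate $F$ in Moore's interval arithmetic.

**Algorithm (Interval Iteration).** Start from $X_i^0=[-1,1]$ and compute
$$X_i^{k+1}=\Big(b_i+\sum b_{ii_2\dots i_m}X^k_{i_2}\cdots X^k_{i_m}\Big)^{1/p}.$$
Return the midpoints of the final intervals.

By induction, these boxes lie in $[-1,1]^n$ and contain all real solutions.

**Lemma 2.** *If $a_j,a_j'\in[-1,1]$ and $|a_j^p-a_j'^{\,p}|\le2t^p$ for $j=1,\dots,p$, then $|\prod a_j-\prod a_j'|\le2t$.*

*Proof.* Call the products $P$ and $P'$. If $PP'<0$, then $a_ja_j'<0$ for some $j$. By convexity,
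$$|P-P'|\le|a_j|+|a_j'|\le2\Big(\frac{|a_j|^p+|a_j'|^p}2\Big)^{1/p}\le2t.$$
Otherwise,
$$|P-P'|^p\le|P^p-P'^{\,p}|\le\sum_j|a_j^p-a_j'^{\,p}|\le2pt^p\le(2t)^p.\qquad\square$$

**Proof of Theorem 1(a).** Let $r_k^p$ be the largest half-length of the intervals $\{x^p:x\in X_i^k\}$. Lemma 2, with all factors but one equal to $1$, bounds the half-length of $X_i^k$ by $r_k$. Applied to each monomial, it gives $r_{k+1}^p\le\delta r_k$. Since $r_0=1$ and $\delta=r^{p-1}$,
$$r_k\le r^{\,1-p^{-k}}.$$
Fix $k$ so that this bound is below $\varepsilon$. Rounding endpoints outward by at most $\mu$, within $[-1,1]$, changes the recursion to $r_{k+1}^p\le\delta r_k+p\mu$. A small fixed $\mu$ therefore preserves $r_k<\varepsilon$. $\square$

**A Toy Example.** The system
$$x_1^p-\delta x_1^p=1-\delta,\qquad x_2^p-\delta x_1^{p-1}x_2=0$$
has the real solutions $(1,0)$ and $(1,\pm r)$. Hence no vector is closer than $r$ to all of them. The rest of the paper shows that the freedom to choose one solution does not help.

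## 3. Truncated Systems

Let $T(t)$ be the median of $-1,t,1$, applied componentwise to vectors. A *truncated system* is
$$\mathbf z=T(\mathbf q(\mathbf z)), \tag{3}$$
where the $q_i$ are rational polynomials of degree at most two.

**Definition (Sign).** Given (3) and rational affine functions $\ell_a$, called *tests*, find signs $s_a\in\{\pm1\}$ such that some solution of (3) satisfies $s_a\ell_a(\mathbf z)\ge0$ for all $a$. The input length is denoted by $L$.

We use four published results.

**Theorem (Etessami–Yannakakis [9]).** *Finding a point within $2^{-k}$ of a Nash equilibrium of a three-player game, with $k$ in unary, is $\mathrm{FIXP}_a$-complete. Finding a point within a given distance of a fixed point of a self-map of a cube is in $\mathrm{FIXP}_a$, if the map is given by a circuit with arithmetic operations, $\max$, $\min$ and roots.*

**Theorem (Deligkas–Fearnley–Savani [10]).** *It is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a layered circuit of a certain constant width. Here each gate is a rational affine function of the previous layer, truncated to $[0,1]$.*

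**Theorem (Fearnley–Goldberg–Hollender–Savani [11]).** *Finding a KKT point of a rational quadratic polynomial over a cube is CLS-complete.*

**Theorem (Jeronimo–Perrucci–Tsigaridas [12]).** *Let a nonempty compact set in $\mathbb R^n$, $n\ge2$, be defined by $k$ non-strict inequalities of degree at most two, with integer coefficients bounded by $H$. The minimum of a coordinate on this set is either zero or at least $\big(2^{4+n/2}\max\{H,2n+2k\}\big)^{-n4^n}$ in absolute value.*

**Lemma 3.** *Sign is*

1. *$\mathrm{FIXP}_a$-hard in general;*
2. *PPAD-hard when each $q_i$ is affine and involves only $z_j$ with $|i-j|\le D$, for an absolute constant $D$;*
3. *CLS-hard when $\mathbf q(\mathbf z)=\mathbf z-\nabla Q(\mathbf z)$ with $Q$ quadratic.*

*In the last two cases the tests are $q_i\pm1$.*

*Proof.* An affine change of variables converts truncation to $[0,1]$ into $T$.

(1) Take a three-player game with at least two strategies per player. Let $P_{ij}(\mathbf y)$ be the quadratic polynomial giving the payoff of strategy $j$ to player $i$. Apply a positive affine rescaling so that all $P_{ij}$ take values in $(0,1)$ on the unit cube. With brackets denoting truncation to $[0,1]$, consider
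$$y_{ij}=[\,y_{ij}+P_{ij}(\mathbf y)-v_i\,],\qquad v_i=\Big[\,v_i+\sum_jy_{ij}-1\,\Big].$$
If $v_i=0$, all $y_{ij}$ equal $1$. If $v_i=1$, they all equal $0$. Both cases contradict the second equation, so $0<v_i<1$ and $\sum_jy_{ij}=1$. If $y_{ij}>0$ and $j'\ne j$, then $y_{ij'}<1$, whence $P_{ij}\ge v_i\ge P_{ij'}$. Thus $\mathbf y$ is an equilibrium.

Convert this system to the form (3). For each coordinate $t_0$, append the equations
$$t_j'=T(1-t_j),\qquad t_{j+1}=T(3-4t_j'-2t_j)\qquad(0\le j<k),$$
which force $t_{j+1}=2|t_j|-1$. Use the $t_j$ as tests. Correct signs give $t_j=s_j(1+t_{j+1})/2$, and so determine $t_0$ within $2^{-k}$.

(2), (3) Suppose $\mathbf q$ is affine. On the polyhedron specified by the signs of $q_i\pm1$, equation (3) is linear. Correct signs therefore yield an exact solution by linear programming.

For (2), give each gate of the circuit a variable and equate the inputs with the outputs. The layers now form a cycle. List them in the order first, last, second, second last, and so on. Adjacent layers are then at most two places apart, which bounds $D$.

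For (3), the solutions are exactly the KKT points of $Q$ on $[-1,1]^n$. $\square$

The next lemma is a form of the "almost implies near" principle used in [9, 13].

**Lemma 4.** *There is a polynomial $P$ with the following property. Put $\eta_0=2^{-P(L)}$ if $\mathbf q$ is affine, and $\eta_0=2^{-2^{P(L)}}$ otherwise. If some real $\mathbf z$ satisfies*
$$\|\mathbf z-T(\mathbf q(\mathbf z))\|\le\eta_0,\qquad s_a\ell_a(\mathbf z)\ge-\eta_0\ \text{ for all }a,$$
*then $(s_a)$ is a correct answer to Sign.*

*Proof.* For each $i$, choose one of the regions $q_i\le-1$, $|q_i|\le1$, $q_i\ge1$ that contains $\mathbf z$. On it, $T(q_i)$ is a polynomial. Consider the pairs $(\mathbf z',t)$ with $\mathbf z'$ in all chosen regions and
$$0\le t\le1,\qquad |z_i'-T(q_i(\mathbf z'))|\le t,\qquad s_a\ell_a(\mathbf z')\ge-t.$$
They form a compact set containing $(\mathbf z,\eta_0)$. Clear denominators and apply [12], or Cramer's rule in the affine case. For a suitable $P$, the minimum of $t$ is either zero or greater than $\eta_0$. Hence it is zero. $\square$

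[9] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM J. Comput., 39:2531–2597, 2010.

[10] A. Deligkas, J. Fearnley, and R. Savani. Path polymatrix games are PPAD-hard. arXiv:2002.12119; conference version in ICALP 2020.

[11] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738; STOC 2024.

[12] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim., 23:241–255, 2013.

[13] K. Etessami, K. Hansen, P. Miltersen, and T. Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. SAGT 2014.

## 4. $\mathcal M$-Equations with One Negative Right-Hand Entry

From now on, $\varepsilon<r$. Repeated $p$-th roots will serve as comparators. Comparators with a small undecided zone are standard in PPAD reductions, following Daskalakis, Goldberg and Papadimitriou. Amplification of doubly exponentially small gaps also occurs in [9].

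Fix rationals $\lambda\le r$ and $\theta\in[3/4,1)$ with $\lambda\theta>\varepsilon$.

**Lemma 5.** *Consider a rational system $u_i^p=g_i(\mathbf u)$ in which each $g_i$ is of one of three types:*

- *affine, with $\|g_i\|_1\le1$;*
- *of degree at most two, with $\|g_i\|_1\le\lambda^2$;*
- *equal to $\delta^pu_j^p$ for some $j$.*

*One can construct in polynomial time a $\delta$-equation with $\mathcal B\ge0$ and $\mathbf b=(1-\delta)(\mathbf e_1-\mathbf e_2)$ whose real solutions are exactly the vectors $(1,-1,\lambda\mathbf u)$ with $\mathbf u$ a real solution of the system.*

*Proof.* Introduce two *anchors* $x_\pm$ by $x_\pm^p-\delta x_\pm^p=\pm(1-\delta)$, so that $x_\pm=\pm1$. Substitute $\mathbf u=\mathbf x/\lambda$ and multiply each equation by $\lambda^p$. Replace each term $cX$, where $X$ is a monomial of degree $j\le2$, by
$$|c|\,X\,x_{\operatorname{sgn}c}\,x_+^{\,p-1-j}.$$
This preserves its value. The row sums for the three types are at most $\lambda^{p-1}$, $\lambda^p$ and $\delta^p$. None exceeds $\delta$. $\square$

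For a polynomial $g$ of degree at most two, a *chain* consists of $N$ new unknowns with
$$c_1^p=g(\mathbf u)/C,\qquad c_{j+1}^p=c_j\quad(1\le j<N),$$
where $C\ge\|g\|_1/\lambda^2$. Its output is $\langle g\rangle=c_N$. By (2) and Lemma 5 we have $\|\mathbf u\|\le1/\lambda$, so $|g(\mathbf u)|\le C$. Thus, with $\eta=C\theta^{p^N}$,
$$|\langle g\rangle|\le1,\qquad \pm g(\mathbf u)\ge\eta\ \Longrightarrow\ \pm\langle g\rangle\ge\theta. \tag{4}$$

**Proof of Theorem 1(b).** Given an instance of Sign, introduce unknowns $u_i$, write $z_i=2u_i$, and impose
$$u_i^p=\tfrac13\big(\langle q_i(\mathbf z)-z_i\rangle+\langle1-z_i\rangle+\langle-1-z_i\rangle\big). \tag{5}$$
Add a chain for each test. Use a common $C=2^{O(L)}$, and take $N$ polynomial in $L$ with $\eta\le\eta_0$. Apply Lemma 5, and consider any real solution.

Suppose $z_i\ge T(q_i(\mathbf z))+\eta$. Since $T(q_i)$ is a median, two of the three arguments in (5) are at most $-\eta$. By (4),
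$$u_i^p\le(1-2\theta)/3\le-1/6<-2^{-p}.$$
Hence $z_i<-1$, a contradiction. The opposite deviation is excluded in the same way. Thus $\|\mathbf z-T(\mathbf q(\mathbf z))\|\le\eta$.

Now take a vector within $\varepsilon$ of this solution. Let $s_a$ be the sign of its coordinate approximating $\lambda\langle\ell_a\rangle$, with either sign allowed at zero. Since $\lambda\theta>\varepsilon$, (4) gives $s_a\ell_a(\mathbf z)>-\eta$. By Lemma 4 these signs are correct, and Lemma 3(1) proves hardness.

For membership, $F$ maps $[-1,1]^n$ into itself, and the real root $t^{1/p}$ equals $\max(t,0)^{1/p}-\max(-t,0)^{1/p}$. So [9] applies. $\square$

## 5. Banded $\mathcal M$-Equations

The chains are long, and the two anchors are shared by all rows. We remove both obstacles to bandedness.

**Proof of Theorem 1(c).** Apply the preceding construction to an instance from Lemma 3(2). Each index $i$ has five chains: three in (5) and two for its tests.

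Assign the unknowns to integer *sites*. Put $u_i$ at site $iN$, and put the $j$-th unknown of each of its chains at site $(i-1)N+j$.

For $0<|t|\le(D+1)N$, put a new unknown $u_{i,t}$ at site $iN+t$, with
$$u_{i,t}^p=\delta^p\,u_{i,\,t-\operatorname{sgn}t}^{\,p},\qquad u_{i,0}=u_i.$$
Then $u_{i,t}=\delta^{|t|}u_i$. In the first equation of each chain, replace every $u_j$ by $\delta^{-|t|}u_{j,t}$, using the copy at that equation's own site. This copy exists because the chains of index $i$ involve only $u_j$ with $|i-j|\le D$.

The replacement increases $C$ to $2^{O(L+N)}$. A polynomial $N$ still gives $C\theta^{p^N}\le\eta_0$. Finally, give each site its own pair of anchors in Lemma 5. The correctness proof of Section 4 is unchanged.

Each site holds at most $2D+3$ unknowns $u_{i,t}$, five chain unknowns and two anchors. Each equation involves at most two sites, which are adjacent. Numbering the unknowns by site makes $\mathcal B$ a $(4D+20)$-banded tensor. $\square$

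## 6. Symmetric $\mathcal M$-Equations

For symmetric $\mathcal B$, the solutions of (1) are the critical points of
$$\tfrac1m(\mathcal I-\mathcal B)\mathbf x^m-\mathbf b^\top\mathbf x.$$
We must control all of them, including saddle points. We first encode a quadratic program in exponentially small unknowns. We then read their signs with a device that needs only an exponentially weak coupling, yet has an output close to $\pm r$.

### A Polynomial Barrier

Put $h=m/2$, so that $2\le h<p$. We use a Rosenbrock-type sum of squares. Squared penalties for gates also appear in [11].

**Lemma 6.** *Given a rational quadratic $Q(\mathbf z)$ and a rational $\eta\in(0,1/8]$, one can compute in polynomial time a rational $\xi>0$ and a polynomial*
$$\Phi(\mathbf w)=\sum_iw_i^m-G(\mathbf w),\qquad\deg G\le h+1,\quad G(\mathbf 0)=0,$$
*whose variables include $\mathbf z$, with the following property. If $\|\nabla\Phi(\mathbf w)\|\le\xi\max(1,\|\mathbf w\|)^h$, then*
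$$\|\mathbf w\|\le3,\qquad\|\mathbf z-T(\mathbf z-\nabla Q(\mathbf z))\|\le4\eta.$$

*Proof.* Assume $Q(\mathbf 0)=0$, and let $\Lambda\ge1$ bound all $\|\partial_iQ\|_1$. Put
$$\mu=\frac{\eta^2}{40\Lambda},\qquad J=\lceil\log_{5/4}(1/\eta)\rceil+2.$$
Take the least $M>J$ with $2h^{J+1}2^{J-M}\le\mu\eta$. Set $\xi_0=\mu\eta/(4h^{M+1})$ and $\xi=3^{-h}\xi_0$. With $w_{i,0}=z_i$ and the convention $w_{i,M+1}=0$, define
$$\Phi=\mu Q(\mathbf z)+\sum_i\sum_{j=0}^M\big(w_{i,j}^h-w_{i,j+1}\big)^2.$$

If $t=\|\mathbf w\|>3$, the derivative in a largest coordinate has modulus at least $mt^p-(m+4)t^h\ge4t^h$. This contradicts the hypothesis. Hence $\|\mathbf w\|\le3$ and $\|\nabla\Phi\|\le\xi_0$.

Fix $i$, and write $w_j=w_{i,j}$ and $e_j=w_j^h-w_{j+1}$. Direct differentiation gives
$$\sum_{j=0}^Mh^jw_j\frac{\partial\Phi}{\partial w_j}=2\sum_{j=0}^Mh^{j+1}e_j^2+\mu z_i\partial_iQ.$$
The left side is at most $3h^{M+1}\xi_0\le\mu\eta$, and $|z_i\partial_iQ|\le9\Lambda$. Therefore
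$$z_i\partial_iQ\le\eta,\qquad|e_j|\le\eta/4. \tag{6}$$

*Case $|z_i|\ge1+\eta$.* By (6), $|w_j|\ge1+\eta$ for all $j$. This contradicts $w_{M+1}=0$.

*Case $1-\eta<|z_i|<1+\eta$.* By (6), $\operatorname{sgn}(z_i)\partial_iQ\le2\eta$. So $T(z_i-\partial_iQ)$ is within $3\eta$ of $\operatorname{sgn}z_i$, and within $4\eta$ of $z_i$.

*Case $|z_i|\le1-\eta$.* While $|w_j|\le1$, we have $|w_{j+1}|\le w_j^2+\eta/4$. Thus a bound $|w_j|\le1-a$ with $\eta\le a\le1/2$ gives $|w_{j+1}|\le1-5a/4$. Once $|w_j|\le1/2$, all terms from $w_{j+2}$ on have modulus at most $1/4$. Consequently $|w_j|\le1$ for all $j$, and $|w_j|\le1/4$ for $j\ge J$.

For $j\ge1$, the bound on $\partial\Phi/\partial w_j$ gives
$$|e_{j-1}|\le h|w_j|^{h-1}|e_j|+\xi_0/2.$$
The coefficient of $|e_j|$ is at most $1/2$ for $j\ge J$, and at most $h$ otherwise. Hence $|e_0|\le h^J(2^{J-M}+\tfrac32\xi_0)$. The bound on $\partial\Phi/\partial z_i$ now yields
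$$\mu|\partial_iQ|\le2h|e_0|+\xi_0\le2\mu\eta.$$
So $|z_i-T(z_i-\partial_iQ)|\le2\eta$. $\square$

### A Moving Front

The reading device is a discrete front joining the values $-1$ and $1$. A tiny force pushes it to one end of a long interval. The idea comes from the exponentially weak pinning of lattice kinks, and from the metastable fronts of Carr and Pego [14].

For an integer $k$, put $\tau=k^{-3}$ and $N=2k^5$. In dimension $N-1$, define
$$W=\big(I+\tau^{-2}\operatorname{tridiag}(-1,2,-1)\big)^{-1},\qquad\boldsymbol\beta^-=\tau^{-2}W\mathbf e_1,\quad\boldsymbol\beta^+=\tau^{-2}W\mathbf e_{N-1}.$$
As the inverse of a symmetric nonsingular M-matrix, $W$ is symmetric and nonnegative. Moreover,
$$W\mathbf 1+\boldsymbol\beta^-+\boldsymbol\beta^+=\mathbf 1. \tag{7}$$

**Lemma 7.** *Fix $\kappa\in(0,1/2]$. There are $\nu>0$ and $k_0$, depending only on $m$ and $\kappa$, with the following property. Let $k\ge k_0$, and let $\alpha,\gamma,a_+,a_-$ be obtained from $\kappa,\,1+\kappa,\,1+2\kappa,\,1+2\kappa$ by multiplication with factors in $[1-\nu,1]$. If $2^{-k}\le|f|\le1$, then every real solution of*
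$$\mathbf u^{[p]}+\alpha\mathbf u=\gamma W\mathbf u+fW\mathbf 1+a_+\boldsymbol\beta^+-a_-\boldsymbol\beta^- \tag{8}$$
*satisfies $\operatorname{sgn}(f)\,u_{N/2}\ge1-\kappa$.*

The proof uses backward error analysis for the symplectic Euler method.

**Theorem (Benettin–Giorgilli [15]; see also [16, Chapter IX]).** *Let $U$ be real analytic, with a bounded holomorphic extension to a complex neighborhood of $[-R-1,R+1]$. Put $\Omega=[-R,R]^2$, $H(v,\pi)=\pi^2/2+U(v)$, and*
$$S(v,\pi)=\big(v+\tau\pi-\tau^2U'(v),\ \pi-\tau U'(v)\big).$$
*There are $c,C,\tau_0>0$, depending only on $R$, the neighborhood and the bound, with the following property. For $0<\tau\le\tau_0$ there is a real analytic $\widetilde H$ such that*
$$\|\widetilde H-H\|_{C^2(\Omega)}\le C\tau,\qquad|\widetilde H(S\mathbf y)-\widetilde H(\mathbf y)|\le Ce^{-c/\tau}\quad(\mathbf y,S\mathbf y\in\Omega). \tag{9}$$

The first estimate is usually stated as a uniform bound on a complex neighborhood. Cauchy's inequalities give the form above.

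*Proof of Lemma 7.* The reflection $u_j\mapsto-u_{N-j}$ changes the sign of $f$ and exchanges $a_\pm$. So assume $f>0$. Below, $c,C>0$ and all implied constants depend only on $m$ and $\kappa$, and $k$ is sufficiently large.

*Step 1: a second-order recurrence.* Let $\psi$ be the inverse of $u\mapsto u^p+\alpha u$, and put $g(v)=v-\gamma\psi(v)$. Both functions are odd and real analytic. At $v=u^p+\alpha u$ we have $g(v)=u^p-(\gamma-\alpha)u$. Hence the real zeros of $g$ are $0$ and $\pm v_*$, where
$$v_*=\gamma u_*,\qquad u_*=(\gamma-\alpha)^{1/(p-1)},$$
and $g'(v_*)>0$. Choose $\nu$ so small that $\alpha\ge\kappa/2$, $u_*\ge1-\kappa/2$ and $a_\pm>v_*$.

Define $U$ by $U'=-g$ and $U(\pm v_*)=0$. Let $d(v)$ be the distance from $v$ to $\{\pm v_*\}$. On any fixed bounded interval,
$$c\,d(v)^2\le-U(v)\le C\,d(v)^2,\qquad|g(v)|\le C\,d(v). \tag{10}$$

Put $v_j=u_j^p+\alpha u_j$, with $v_0=-a_-$ and $v_N=a_+$. Let $\pi_j=(v_j-v_{j-1})/\tau$. Multiplying (8) by $W^{-1}$ gives
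$$\pi_{j+1}-\pi_j=\tau\,(g(v_j)-f)\qquad(1\le j<N). \tag{11}$$

By (7) and (8), $\|\mathbf u\|^p\le C(1+\|\mathbf u\|)$, so $|v_j|\le C$. Therefore the average of $\pi_j$ over any $1/\tau$ consecutive indices is bounded. By (11), so is its variation over those indices. Thus the points $\mathbf y_j=(v_j,\pi_j)$, their images $S\mathbf y_j$, and $\mathbf y_*=(v_*,0)$ lie at distance at least one from the boundary inside a fixed square $\Omega$.

*Step 2: the modified energy.* The parameters range over a compact set with $\alpha>0$, so (9) holds with uniform constants. Since $S$ is odd and $H$ is even, we may replace $\widetilde H$ by its even part. Subtracting a constant of size $O(\tau)$ then gives $\widetilde H(\pm\mathbf y_*)=0$.

The function $\widetilde H\circ S-\widetilde H$ is $O(e^{-c/\tau})$ and has bounded second derivatives near $\mathbf y_*$. By Taylor's formula, its gradient at $\mathbf y_*$ is $O(e^{-c/(2\tau)})$. Since $S\mathbf y_*=\mathbf y_*$, this gradient equals
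$$\tau\begin{pmatrix}\tau g'(v_*)&g'(v_*)\\1&0\end{pmatrix}\nabla\widetilde H(\mathbf y_*).$$
Hence $\nabla\widetilde H(\pm\mathbf y_*)=O(\tau^{-1}e^{-c/(2\tau)})$. This is $O(f/k)$, because $\tau=k^{-3}$ and $f\ge2^{-k}$. Expanding $\widetilde H-H$ about the nearer of $\pm\mathbf y_*$ gives
$$|\widetilde H(v,\pi)-H(v,\pi)|\le C\tau\big(\pi^2+d(v)^2\big)+Cf/k\quad\text{on }\Omega. \tag{12}$$

*Step 3: a lower bound on the energy.* Put $E_j=\widetilde H(\mathbf y_j)+fv_j$. By (11),
$$\mathbf y_{j+1}=S\mathbf y_j-(\tau^2f,\ \tau f).$$
Since $\partial_\pi\widetilde H=\pi+O(\tau)$, estimate (9) yields
$$\widetilde H(\mathbf y_{j+1})-\widetilde H(\mathbf y_j)=-f\tau\pi_{j+1}+O(\tau^2f+e^{-c/\tau}).$$
Here $\tau\pi_{j+1}=v_{j+1}-v_j$ and $N\tau^2=2/k$. So any two of the $E_j$ differ by $O(f/k)$.

There is an index $i$ with $v_{i-1}<v_*\le v_i$. At this index $d(v_i)\le\tau\pi_i$, so (10) and (12) give $\widetilde H(\mathbf y_i)\ge-Cf/k$. Thus $E_i\ge fv_*-Cf/k$, and
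$$\widetilde H(\mathbf y_j)\ge f\,(v_*-v_j)-Cf/k\qquad(1\le j\le N). \tag{13}$$

*Step 4: the front passes quickly.* Call an index $j\ge1$ *low* if $v_j\le v_*-\kappa^2/4$. At a low index, (10), (12) and (13) give
$$|\pi_j|\ge c\,\big(d(v_j)+\sqrt f\big). \tag{14}$$
By (10) and (11), $|\pi_{j+1}-\pi_j|\le C\tau(d(v_j)+\sqrt f)$. So $\pi_{j+1}$ has the same sign as $\pi_j$. If this sign were negative, every later index would be low, contrary to $v_N>v_*$. Hence $\pi_j>0$ at every low index.

Suppose $N/2$ is low. Going backwards, all of $1,\dots,N/2$ are low. At such indices $d(v_j)\ge c|v_j+v_*|$, so (14) gives
$$v_j-v_{j-1}\ge c\tau\big(|v_j+v_*|+\sqrt f\big).$$
Each of these steps therefore contributes at least $c\tau/(1+c\tau)$ to
$$\int_{v_0}^{v_{N/2}}\frac{dv}{|v+v_*|+\sqrt f}.$$
The integral is thus at least $ck^2$. It is also at most $C(1+\log(1/f))\le Ck$, a contradiction.

Hence $v_{N/2}>v_*-\kappa^2/4$. Since $\psi$ is increasing and $(2/\kappa)$-Lipschitz, $u_{N/2}\ge u_*-\kappa/2\ge1-\kappa$. $\square$

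### Proof of Theorem 1(d)

Since $\varepsilon<r$, we can fix rationals $\lambda\in(0,1)$ and $\kappa\in(0,1/2]$ with
$$(1-\kappa)\lambda>\varepsilon,\qquad(1+3\kappa)\lambda^{m-2}<\delta. \tag{15}$$
Take an instance from Lemma 3(3). Apply Lemma 6 with $\eta=\min(\eta_0/4,\,1/8)$.

Let $\sigma=2^{-t}$, with $t$ to be chosen. Let $k\ge k_0$ be the least integer with $2^{-k}\le\sigma^{m+1}\eta$. Write $O^*(\sigma)$ for a quantity bounded in modulus by $\sigma N2^{\operatorname{poly}(L)}$, where the polynomial does not depend on $t$. Since $N$ is polynomial in $t$ and $L$, a polynomially large $t$ makes all such quantities below smaller than any prescribed $2^{-\operatorname{poly}(L)}$.

*Construction.* Introduce a vector $\mathbf u_a\in\mathbb R^{N-1}$ for each test, and put
$$\Psi=\frac{\sigma^m}m\Phi(\mathbf w)+\lambda^m\sum_a\Big(V(\mathbf u_a)-\sigma^{m+1}\ell_a(\mathbf z)\,\mathbf 1^\top W\mathbf u_a\Big),$$
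where
$$V(\mathbf u)=\frac1m\sum_ju_j^m+\frac\kappa2\mathbf u^\top\mathbf u-\frac{1+\kappa}2\mathbf u^\top W\mathbf u-(1+2\kappa)(\boldsymbol\beta^+)^\top\mathbf u+(1+2\kappa)(\boldsymbol\beta^-)^\top\mathbf u.$$
In the unknowns $\mathbf x=(\sigma\mathbf w,(\lambda\mathbf u_a)_a)$ we have $\Psi=\frac1m\sum x_i^m-P(\mathbf x)$. Every term of $P$ has degree between $1$ and $p$. We do not combine terms from different summands of $V$. Call a term *large* if it comes from $V$, and *small* otherwise. The absolute coefficients of the small terms sum to $O^*(\sigma)$.

Given a pair of anchors $x_\pm$, homogenize a term $cX$ of degree $j$ as
$$|c|\,X\,x_{\operatorname{sgn}c}\,x_+^{\,p-j}.$$
Use one pair for all small terms. For each large term, take the average of its homogenizations over $K$ further pairs, the same pairs for all large terms. The result is a form $\frac1m\mathcal B_0\mathbf x^m$, with $\mathcal B_0$ symmetric and nonnegative. Its partial derivatives at $\mathbf 1$ are the row sums of $\mathcal B_0$:

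| Row | Row sum |
|---|---|
| coordinate of $\sigma\mathbf w$, or one of the first two anchors | $O^*(\sigma)$ |
| coordinate of $\lambda\mathbf u_a$ | at most $(1+3\kappa)\lambda^{m-2}+O^*(\sigma)$, by (7) |
| any other anchor | $O(LN/K)$ |

Choose $K$ polynomially large so that the last bound is at most $\min\{\delta,\ \nu(1-\delta)/2\}$. By (15), all row sums are then at most $\delta$.

Obtain $\mathcal B$ by increasing the diagonal entry of each anchor row until that row sums to $\delta$. Let $\mathbf b$ equal $\pm(1-\delta)$ at the anchors $x_\pm$, and zero elsewhere. This is a symmetric $\delta$-equation with $\mathcal B\ge0$, constructed in polynomial time.

*Correctness.* Take any real solution. If an anchor has row sum $\zeta$ in $\mathcal B_0$, its equation and (2) give
$$(1-\delta)\,|x_\pm^p\mp1|\le2\zeta.$$
Now freeze the anchors. The remaining equations say that the gradient of $\Psi$ vanishes, after each term of $P$ is multiplied by a positive factor. This factor is $1-O^*(\sigma)$ for small terms, and lies in $[1-\nu,1]$ for large terms. Within each of the two groups, it depends only on the sign and degree of the term.

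Since $\|\lambda\mathbf u_a\|\le1$, the equations for $\mathbf w$ give
$$\|\nabla\Phi(\mathbf w)\|\le O^*(\sigma)\max(1,\|\mathbf w\|)^h.$$
By Lemma 6, $\|\mathbf w\|\le3$ and $\|\mathbf z-T(\mathbf q(\mathbf z))\|\le\eta_0$.

The equations for $\mathbf u_a$ have exactly the form (8), with parameters allowed by Lemma 7 and with
$$f=\sigma^{m+1}\big(\ell_a(\mathbf z)+O^*(\sigma)\big).$$
If $\pm\ell_a(\mathbf z)\ge2\eta$, then $2^{-k}\le\pm f\le1$. Lemma 7 and (15) then give $\pm\lambda u_{a,N/2}>\varepsilon$.

Given a vector within $\varepsilon$ of the solution, let $s_a$ be the sign of its coordinate approximating $\lambda u_{a,N/2}$. Then $s_a\ell_a(\mathbf z)>-2\eta$ for every $a$. By Lemma 4 these signs are correct, and Lemma 3(3) completes the proof. $\square$

[14] J. Carr and R. Pego. Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$. Comm. Pure Appl. Math., 42:523–576, 1989.

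[15] G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. J. Stat. Phys., 74:1117–1143, 1994.

[16] E. Hairer, C. Lubich, and G. Wanner. Geometric Numerical Integration, 2nd ed. Springer, 2006.

## 7. Conclusions

Fix an even $m\ge4$ and a rational $\delta\in(0,1)$, and assume that some problem in CLS has no polynomial-time algorithm. Then the infimum of the errors attainable in polynomial time is exactly $\delta^{1/(m-2)}$ for $\delta$-equations with each of the following kinds of tensor:

1. absolutely $\mathcal M$-tensors;
2. nonsingular $\mathcal M$-tensors, even when $\mathbf b$ has only two nonzero entries;
3. $d$-banded nonsingular $\mathcal M$-tensors, for a sufficiently large constant $d$;
4. symmetric nonsingular $\mathcal M$-tensors.

The interval form of the Ding–Wei iteration approaches this value in all four classes. The lower bounds concern the distance to a real solution, not the residual. They use right-hand sides of mixed signs, so they do not affect the theory for positive $\mathbf b$.

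Three cases remain open: the endpoint $\varepsilon=\delta^{1/(m-2)}$, the $1$-banded tensors that arise from the boundary-value problems in [1], and tensors that are both banded and symmetric.
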